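\documentclass[11pt]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\mathrm{vol}}

\title{Multi-scale Community Structures Without the Dendrogram:\\
How Many Lives Can a Community Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A multi-scale quality function selects a partition of an $n$-vertex graph for each scale factor. Pons and Latapy showed that, among the cuts of a given dendrogram, at most $n$ partitions are selected and each community lives during a single interval. We ask how many times one community can appear and disappear when all partitions compete, and we settle this for their three quality functions. The worst case is $\Theta(n)$ for the similarity based function, $\Theta(n^{4/3})$ for the performance and $\Theta(n^2)$ for the modularity, which rises to $2^{\Theta(n)}$ with edge weights. The number of different scales, and the number of dendrograms needed to display them all, have the same orders.
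\end{abstract}

\section{Introduction}

Social, biological and technological networks usually contain dense groups of vertices of many different sizes, called \emph{communities}; see \cite{Fortunato} for a survey. Given a graph $G=(V,E)$ with $n$ vertices and $m$ edges, a common way to explore them is to maximize a quality function $Q_\alpha(\cP)$ over partitions $\cP$ of $V$, while a scale factor $\alpha$ runs from $0$ to $1$.

Two families of such functions are widely used. The first adds a parameter to the \emph{modularity} \cite{NG,RB}. The second gives one reward to each internal edge and one penalty to each internal non-edge. It is known, in forms with the same optima, as the multi-scale \emph{performance} \cite{PL}, the constant Potts model \cite{TVN} and LambdaCC \cite{VGW}. The scale factors at which the optimum changes are searched for by bisection \cite{TKV} or by convex hull computations \cite{CHAMP}. Gan et al.\ \cite{Gan} proved that there are $\mathcal{O}(m)$ of them, and showed that their bound is reached on stars, where $m=n-1$. We know of no earlier superlinear lower bound in $n$ for either family.

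Pons and Latapy \cite{PL} restrict the search to a \emph{dendrogram}, a tree of nested subsets with root $V$ and single vertices as leaves. Its \emph{cuts} are the partitions of $V$ made of these subsets. They prove that the best cut gets coarser as $\alpha$ grows. Hence at most $n$ cuts are selected, and a community $\cC$ is selected during one interval $(\alpha_{min}(\cC),\alpha_{max}(\cC))$, whose length they take as its relevance. Without the dendrogram, optimal partitions need not be nested \cite{RB}, and a community that has disappeared may come back.

\subsection*{Contribution}

We determine how often it can come back. The worst-case number of lives of a single community is as follows.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Quality function & Cuts of a dendrogram & All partitions\\
\hline
Similarity (Euclidean distances) & $1$ & $\Theta(n)$\\
Performance & $1$ & $\Theta(n^{4/3})$\\
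Modularity & $1$ & $\Theta(n^2)$\\
Modularity with edge weights & $1$ & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}

The last column also gives the worst-case number of changes of the optimum, and the number of dendrograms needed to contain an optimum for every $\alpha$.

Section~\ref{sec:count} contains the definitions and the upper bounds, which use classical arguments. The lower bounds are our main contribution. We treat the modularity and the similarity in Section~\ref{sec:easy}, and the performance, which is the most delicate case, in Section~\ref{sec:perf}.

\section{Counting scales, lives and dendrograms}\label{sec:count}

Graphs are simple and unweighted unless stated otherwise, and worst cases are taken over instances with at most $n$ vertices. As in \cite{PL}, we consider functions $Q_\alpha(\cP)=\alpha h(\cP)+(1-\alpha)l(\cP)$ that are \emph{additive}: $h$ and $l$ are sums of one term per community. A partition is \emph{best} at $\alpha$ if it maximizes $Q_\alpha$ over all partitions of $V$. The maximum is a convex and piecewise affine function of $\alpha$.

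\begin{definition}
A \textbf{scale} is a maximal open subinterval of $(0,1)$ on which this maximum is affine, and $S$ is the number of scales.

A set $\cC$ has $k$ \textbf{lives} if there are $0<\alpha_1<\dots<\alpha_{2k-1}<1$ such that $\cC$ belongs to every best partition at $\alpha_i$ for odd $i$, and to none for even $i$. We denote by $L$ the largest such $k$ over all $\cC$.

Finally, $D$ is the least number of dendrograms whose cuts include a best partition for every $\alpha$.
\end{definition}

These numbers do not depend on how ties are broken. A partition that is best at one point of a scale is best on its whole closure, so $D\le S$. The partitions that are best close enough to $\alpha_i$ are best at $\alpha_i$. We may therefore move each $\alpha_i$ into a scale, and these scales are distinct, so $2L-1\le S$. It thus suffices to bound $S$ from above, and $L$ and $D$ from below.

Two sets \emph{cross} if they intersect and neither contains the other. Two partitions with crossing communities cannot be cuts of the same dendrogram.

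Let us now put the three functions of \cite{PL} in a convenient form. We write $A$ for the adjacency matrix and $d_v$ for the degree of $v$. The \emph{volume} of a set is $\vol(\cC)=\sum_{v\in\cC}d_v$, and $E(\cP)$ is the number of edges inside communities. Given numbers $c(u,v)$, the \emph{score} of $\cP$ is their sum over the unordered pairs of distinct vertices that share a community.

\paragraph{The modularity} has $h(\cP)=E(\cP)/m$ and $l(\cP)=-\sum_{\cC\in\cP}(\vol(\cC)/2m)^2$. Its best partitions maximize the score for
$$c(u,v)=A_{uv}-\lambda d_ud_v,\qquad \lambda=\frac{1-\alpha}{2m\alpha}\in(0,\infty).$$
Equivalently, they maximize $E(\cP)-\frac\lambda2\sum_\cC\vol(\cC)^2$. In the weighted version, edges are counted with their positive weights.

\paragraph{The performance} is defined, up to a common normalization, by $h(\cP)=E(\cP)$ and by the number $l(\cP)$ of non-adjacent pairs that $\cP$ separates. If $N(\cP)$ is the number of pairs sharing a community, its best partitions maximize $E(\cP)-\lambda N(\cP)$ with $\lambda=1-\alpha$. This is the score for $c(u,v)=A_{uv}-\lambda$.

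\paragraph{The similarity based function} uses a Euclidean distance $d_{uv}$ on $V$. With $\sigma(\cC)=\frac1{|\cC|}\sum_{u,v\in\cC}d_{uv}^2$, it has $h(\cP)=-|\cP|/n$ and $l(\cP)=-\sum_\cC\sigma(\cC)/\sigma(V)$. Its best partitions minimize $\lambda|\cP|+\sum_\cC\sigma(\cC)$, where $\lambda=\frac{\alpha\sigma(V)}{(1-\alpha)n}\in(0,\infty)$.

\bigskip
In each case $\lambda$ is strictly monotone in $\alpha$, so lives can be counted in terms of $\lambda$.

In the next proof, the count of fractions goes back to Jarn\'ik \cite{Jarnik} and is familiar from sequence alignment \cite{GBN}. The halving argument is adapted from Gusfield \cite{Gusfield}, and the bound in $m$ is the argument of \cite{Gan}.

\begin{theorem}\label{th:upper}
We have $S\le n$ for the similarity, $S\le m+1$ for the modularity and $S\le n^{4/3}+1$ for the performance. Every additive $Q_\alpha$, including the weighted modularity, satisfies $S\le n9^n$.
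\end{theorem}

\begin{proof}
At the boundary $\alpha$ between two scales, the slope $h-l$ strictly increases while $\alpha h+(1-\alpha)l$ is continuous. Hence $h$ strictly increases. It takes at most $n$ values for the similarity and $m+1$ values for the modularity.

For the performance, each boundary is a fraction $\lambda=\Delta E/\Delta N$ in $(0,1)$, and the positive integers $\Delta N$ add up to at most $n^2/2$. At most $n^{4/3}/2$ fractions in $(0,1)$ have a denominator at most $n^{2/3}$, and at most $n^{4/3}/2$ boundaries have $\Delta N>n^{2/3}$.

For the last bound, let $\varphi(k)$ be the largest number of affine pieces of the best value on a set of at most $k$ vertices. Any partition of such a set consists of one community and of partitions of two possibly empty sets of size at most $k/2$: list the vertices community by community, and single out the community of a median vertex. There are at most $3^k$ choices of these three sets. A sum or a maximum of convex piecewise affine functions has at most as many pieces as these functions have in total. Thus $\varphi(k)\le2\cdot3^k\varphi(\lfloor k/2\rfloor)$ and $\varphi(1)=1$, which gives $\varphi(k)\le k9^k$.
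\qed\end{proof}

Our constructions use cliques that must not be split. The following lemma is a robust form of the fact that twin vertices stay together in cluster editing \cite{Guo}.

\begin{lemma}\label{lem:block}
Let $B\subseteq V$ with $|B|>20d$, and let $(w_v)_{v\in B}$ be positive weights within a factor $2$ of each other. Suppose that $c(u,v)\ge1/5$ for all distinct $u,v\in B$. Suppose also that for $v\in B$ and $x\notin B$,
$$c(v,x)=w_v\gamma_x+\varepsilon(v,x),\qquad\text{where }\sum_{x\notin B}|\varepsilon(v,x)|\le d\text{ for each }v.$$
Then $B$ lies inside one community in every partition of maximum score.
\end{lemma}

\begin{proof}
Suppose that $M>0$ pairs of $B$ are separated. Choose $u\in B$ with probability proportional to $w_u$, and move all of $B$ to the community of $u$. The pairs inside $B$ gain at least $M/5$. For $x\notin B$, the total weight of the vertices of $B$ that are with $x$ is unchanged in expectation, and so is the contribution of the terms $w_v\gamma_x$.

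A vertex $v\in B$ separated from $M_v$ vertices of $B$ moves with probability at most $2M_v/|B|$, and its terms $\varepsilon$ then change by at most $d$ in total. Since $\sum_vM_v=2M$, the expected gain is at least $M/5-4dM/|B|>0$.
\qed\end{proof}

\section{Communities with many lives}\label{sec:easy}

\subsection{The modularity}

We let vertices choose between two large communities, so that the best split of their volume changes by one unit at a time. Placing subset sums on a parabola is a standard source of many breakpoints; see \cite{Carstensen,HY} for related constructions. Here a third community also records the parity of the split.

\begin{theorem}\label{th:mod}
For the modularity, there are simple graphs with $L,D=\Omega(n^2)$. For every $n\ge10$ there are weighted graphs with $L,D\ge2^{n-9}$.
\end{theorem}

\begin{proof}
Take $t_i=i$ in the simple case and $t_i=2^{i-1}$ in the weighted case, for $1\le i\le k$. The subset sums of the $t_i$ take every integer value from $0$ to $\sum_it_i$. Let $X=1+2\sum_it_i$.

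The graph has three sets of vertices $H_1,H_2,H_3$, called hubs, with no edge between them. It also has $k+3$ light vertices:
\begin{itemize}
\item $v_i$, for $1\le i\le k$, has edge weight $21t_i$ to $H_1$ and $19t_i$ to $H_2$;
\item $v_0$ has edge weight $8$ to $H_1$ and $7$ to $H_2$;
\item $f_b$, for $b=1,2$, has one unit edge to each of $H_b$, $H_3$ and $v_0$.
\end{itemize}
Their degrees are $40t_i$, $17$ and $3$, and their total volume is $20X+3\le23X$.

In the simple case, let $r=1000k$ and $M=r^2$. The hubs are cliques of sizes $3r$, $2r$ and $r$, and a weight is realized by that many distinct neighbors. In the weighted case, let $M=10^5X$. The hubs are then single edges of weights $9M/2$, $2M$ and $M/2$. In both cases $M\ge10^5X$, and the volumes $V_1,V_2,V_3$ of the hubs are within $1\%$ of $9M$, $4M$ and $M$. For an integer $0\le x\le X$, set
$$\lambda_x=\frac1{20(V_1-V_2+20X-40x)}\in\Big[\frac1{103M},\frac1{97M}\Big],$$
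and consider a best partition at $\lambda=\lambda_x$.

No hub is split. In the simple case, a hub vertex has at most $4k$ light neighbors, and $\lambda d_ud_v<1/5$ inside a hub. So Lemma~\ref{lem:block} applies with $w_v=d_v$ and $d=4k$. In the weighted case, suppose that a hub edge of weight $W\ge M/2$ is cut. The total volume is less than $15M$, so moving one end to the other gains at least $W-23X-(W+23X)/6>0$.

No two hubs are together, since isolating one would lose edge weight at most $23X$ and save at least $\lambda V_2V_3>M/27$. Each community therefore has volume at most $9.1M$. Wherever a light vertex $v$ is placed, its terms $\lambda d_ud_v$ add up to a number between $0$ and $d_v/10$. It follows that every $v_i$, including $v_0$, is with $H_1$ or $H_2$: otherwise moving it to $H_2$ would be an improvement.

If $v_0$ is with $H_b$, then $f_b$ has two edges to this community and joins it. Otherwise $f_b$ has one edge to each of the three hub communities, and it joins the one of least volume, that of $H_3$.

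Let $\xi$ be twice the sum of the $t_i$ over the $v_i$, $i\ge1$, that are with $H_2$, plus $1$ if $v_0$ is with $H_2$. Up to a term independent of $\xi$, a partition of the form just described has score
$$-\xi-\frac\lambda2\Big((V_1+20(X-\xi))^2+(V_2+20\xi)^2\Big).$$
Every integer $\xi$ from $0$ to $X$ is possible, and at $\lambda_x$ this parabola has its maximum at $x$. Hence $\xi=x$ in every best partition.

The set $H_3\cup\{f_1\}$ is thus a community exactly when $x$ is odd. Since $\lambda_x$ increases with $x$, we get $L\ge(X+1)/2$. Best partitions at two different $\lambda_x$ put some $v_i$ with different hubs, and its two communities cross. Hence $D\ge X+1$. Finally, $n=6001k+3$ and $X>k^2$ in the simple case, while $n=k+9$ and $X+1=2^{k+1}$ in the weighted case.
\qed\end{proof}

\subsection{The similarity based function}

\begin{theorem}\label{th:sim}
For the similarity, there are Euclidean distances with $L=\Omega(n)$, and Euclidean distances with $D=\Omega(n)$.
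\end{theorem}

\begin{proof}
Take a bipartite graph on $V$ with edge costs $g_e\ge0$. For a small $\varepsilon>0$, give each edge the weight $w_e=1-\varepsilon g_e$, and every other pair the weight $-n^2$. Set $d_{uv}^2=1-\delta w_{uv}$. For small $\delta>0$ this distance is Euclidean, being a perturbation of a regular simplex. At $\lambda=1-\delta\nu$ with $0<\nu<1$, the best partitions maximize
$$\nu|\cP|+\sum_{\cC\in\cP}\frac{2w(\cC)}{|\cC|},$$
where $w(\cC)$ is the total weight of the pairs in $\cC$. A community containing a non-edge has $w(\cC)<0$ and is better split into single vertices. A best partition is therefore a matching completed by single vertices. If the matching has $k$ edges and cost $g$, its value is $\nu n+(1-\nu)k-\varepsilon g$.

Suppose that the cheapest matching $M_k$ with $k$ edges is unique, and that its cost is strictly convex in $k$. For small $\varepsilon$, each $M_k$ with $k\ge1$ is then the only best partition for some $\nu$, and they occur in order. We apply this to two graphs.

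First take a path with edges numbered from $-r$ to $r$, where edge $i$ costs $i^2$. A matching is a set of $k$ numbers at mutual distance at least $2$. Its cost is $k$ times the sum of their variance and their squared mean. Hence $M_k=\{1-k,3-k,\dots,k-1\}$, of cost $(k^3-k)/3$, for $k\le r+1$. Edge $0$ is a community exactly for odd $k$, so $L=\Omega(n)$.

Next take the complete bipartite graph on $u_1,\dots,u_r$ and $v_1,\dots,v_r$, where $u_iv_j$ costs $(i+j)^2$. Over a matching with $k$ edges, $\sum(i+j)\ge k(k+1)$. By the Cauchy--Schwarz inequality, $M_k=\{u_iv_j:i+j=k+1\}$, of cost $k(k+1)^2$. The communities $\{u_1,v_k\}$ cross pairwise, so $D\ge r$.
\qed\end{proof}

\section{Reaching the bound for the performance}\label{sec:perf}

The proof of Theorem~\ref{th:upper} suggests that the best partition should change at a positive proportion of the fractions with denominator up to $T\approx n^{2/3}$. Such fractions also underlie the tight examples for sequence alignment \cite{FSS}. Our difficulty is the lack of room. We will build a \emph{switch} on $\mathcal{O}(\sqrt T)$ vertices which changes state at a given fraction, but we can afford only $\mathcal{O}(T)$ switches for $\Omega(T^2)$ fractions.

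We therefore reuse them. A large community loses vertices as $\lambda$ grows and acts as a clock, whose steps give the switches new numerators. Moreover, the switches form two banks which are best in turn. One last switch follows the winning bank, and it provides the community with many lives.

\subsection{A model with two banks of switches}

Let $T$ be a large integer. For $-\frac12\le\tau\le T-\frac12$, let
$$\lambda_\tau=\frac{16T}{20T+\tau+\frac12}.$$
This function of $\tau$ is decreasing and convex, and its derivative is at most $1/(25T)$ in absolute value. Its range is $[\frac{16}{21},\frac45]$. For $t=0,\dots,T-1$, the \emph{window} $I_t$ is $\{\lambda_\tau:|\tau-t|<\frac25\}$. Let $k_t$ be the number of reduced fractions in $I_t$ with denominator at most $T$.

\begin{lemma}\label{lem:farey}
For large $T$, we have $\sum_tk_t\ge T^2/300$.
\end{lemma}

\begin{proof}
It is classical that a fixed interval of length $\ell$ contains $(3/\pi^2+o(1))\ell T^2$ such fractions. Here $\ell=4/105$. Outside the windows remain $T+1$ intervals of total length at most $\frac T5\cdot\frac1{25T}=\frac1{125}$. The fractions are at least $1/T^2$ apart, so these intervals contain at most $T^2/125+T+1$ of them. Finally, $\frac{12}{105\pi^2}-\frac1{125}>\frac1{300}$.
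\qed\end{proof}

There are $4T$ \emph{ordinary switches} $j=(\beta_j,p_j)$, one for each bank $\beta_j\in\{0,1\}$ and each denominator $p_j\in\{1,\dots,2T\}$. We now give switch $j$ a positive integer numerator $a_j(t)$ in each window.

Fix $t$, let $u_1/v_1<\dots<u_{k_t}/v_{k_t}$ be the fractions of $I_t$ counted above, and put $u_0=v_0=0$. For $1\le i<k_t$, the open interval between $u_i/v_i$ and $u_{i+1}/v_{i+1}$ is called \emph{gap} $i$ of $I_t$. The numbers
$$\mu_i=\frac{u_{i-1}+u_i}{v_{i-1}+v_i},\qquad 1\le i\le k_t,$$
are strictly increasing and lie in $I_t$. As $I_t$ is shorter than $1/(2T)$, the integers $v_{i-1}+v_i\le2T$ are distinct. We give the switch $(i\bmod2,\ v_{i-1}+v_i)$ the numerator $u_{i-1}+u_i$. Every other ordinary switch is \emph{idle} in $I_t$ and gets $a_j(t)=\lceil p_j\lambda_t\rceil+1$. For all $j$ and all $\lambda\in I_t$,
\begin{equation}\label{eq:num}
|a_j(t)-p_j\lambda_t|\le2\qquad\text{and}\qquad\lambda p_j-a_j(t)<1,
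\end{equation}
and $\lambda p_j-a_j(t)<0$ if $j$ is idle. The integers $\Delta_{ji}=a_j(i-1)-a_j(i)$, for $1\le i<T$, have absolute value at most $4+2/25$, hence at most $4$.

A \emph{state} consists of a clock $x\in\{0,1\}^{T-1}$, a bit $y_j$ for each ordinary switch, and a bit $f$. Let $|x|$ be the number of ones in $x$, and define
$$a_j[x]=a_j(0)-\sum_{i=1}^{T-1}\Delta_{ji}x_i,\qquad \omega(x)=\sum_{i=1}^{T-2}(1-x_i)x_{i+1},$$
$$\Gamma=-\sum_jy_j\big(a_j[x]+\mathbf 1_{f\ne\beta_j}\big)-33T\omega(x),\qquad \Phi_\lambda=\lambda\sum_jp_jy_j+\Gamma .$$

\begin{lemma}\label{lem:model}
Let $\lambda$ be in gap $i$ of $I_t$. Every state that maximizes $\Phi_\lambda$ subject to $|x|=t$ has $f=i\bmod2$.
\end{lemma}

\begin{proof}
We first show that the ones of $x$ are in its first $t$ positions, that is, $\omega(x)=0$. Write $a_j(r)=p_j\lambda_r+\eta_j(r)$, where $|\eta_j(r)|\le2$. Then
$$a_j[x]=p_j\Big(\lambda_0-\sum_rx_r(\lambda_{r-1}-\lambda_r)\Big)+\eta_j(0)+\sum_rx_r\big(\eta_j(r)-\eta_j(r-1)\big).$$
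The differences $\lambda_{r-1}-\lambda_r$ decrease, so the first term is at least $p_j\lambda_t$. The rest telescopes along the runs of ones into $1+2\omega(x)$ terms $\pm\eta_j(\cdot)$. If $\omega(x)\ge1$, we obtain $a_j[x]\ge a_j(t)-4-4\omega(x)\ge a_j(t)-8\omega(x)$. Moving the ones to the first $t$ positions replaces $a_j[x]$ by $a_j(t)$. It therefore gains at least $(33T-8\cdot4T)\omega(x)>0$.

So $\omega(x)=0$ and $a_j[x]=a_j(t)$. By (\ref{eq:num}), the coefficient of $y_j$ in $\Phi_\lambda$ is negative if $\beta_j\ne f$, and it is also negative if $j$ is idle. With $e_r=\lambda v_r-u_r$, the best value for a given $f$ is thus
$$\sum_{1\le r\le k_t,\ r\equiv f\ (\mathrm{mod}\ 2)}\max(0,\ e_{r-1}+e_r).$$
The term of index $r$ is positive exactly when $\lambda>\mu_r$, so the positive terms come first. Hence this sum equals $F_r=e_0+e_1+\dots+e_r$ for some $r$ with $r\equiv f$ or $r=0$. It is also at least $F_r$ for every $r\equiv f$. In gap $i$, the numbers $e_1,\dots,e_i$ are positive and the following ones are negative. So $F_i>F_r$ for all $r\ne i$, and only $f=i\bmod2$ reaches $F_i$.
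\qed\end{proof}

\subsection{Turning the model into a graph}

Let $z=10\lceil\sqrt T\rceil$ and $s=100z$. We add a special switch $*$ with $p_*=0$, which will carry the bit $f$. Two sets are \emph{joined} if all edges between them are present. The graph consists of a clique $K$ of size $(16T+1)s$ and of the following \emph{gadgets}.

\paragraph{Clock cells.} For $1\le i<T$, cell $i$ is made of two joined cliques $X_i$ and $Y_i$ of size $s$.

\paragraph{Switches.} Each of the $4T+1$ switches $j$ has two cliques $U_j^0,U_j^1$ of size $s$, a clique $W_j$ of size $2s$, and two sets $Z_j^0,Z_j^1$ of size $z$. The clique $W_j$ is joined to the four other sets, and $U_j^b$ is joined to $Z_j^b$.

The set $Z_j^1$ contains no edge, while $Z_j^0$ is a disjoint union of cliques with exactly $p_j$ edges. This is possible because, by Gauss's theorem, $p_j$ is a sum of three triangular numbers. The three corresponding cliques have at most $1+2\sqrt T$ vertices each, and we complete them with single vertices.

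\bigskip
We call $K$ and the sets $X_i,Y_i,U_j^b,W_j$ \emph{blocks}. The $9T+1$ blocks $X_i$ and $U_j^b$ are \emph{mobile}, and each of them is joined to $K$. So far, the vertices of a block have the same neighbors outside it. We now encode $\Gamma$ by a few \emph{modifications}, in which $j$ ranges over the ordinary switches.

\begin{enumerate}
\item For all $j$ and $i$, add $4+\Delta_{ji}$ edges between $X_i$ and $U_j^1$, add $4$ edges between $X_i$ and $U_j^0$, and delete $4$ edges between $X_i$ and $K$.
\item For all $j$, add one edge between $U_j^1$ and $U_*^{\beta_j}$, and delete $a_j(0)+1$ edges between $U_j^1$ and $K$.
\item For $1\le i\le T-2$, add $33T$ edges between $X_i$ and $X_{i+1}$, and delete $33T$ edges between $X_{i+1}$ and $K$.
\end{enumerate}

A block $X_i$ is involved in at most $16\cdot4T+99T$ modifications, and any other mobile block in at most $10T$. Both numbers are at most $2z^2$.

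We choose the modified pairs one by one, all distinct, so that each vertex is in at most $z$ of them. At any time, at most $2z$ vertices of a mobile block and at most $2z(9T+1)$ vertices of $K$ have reached this limit. So at least $(98z)^2-2z^2>0$ pairs remain available for the next choice.

A state $(x,y,f)$ determines the set formed by $K$, the $X_i$ with $x_i=1$, the $U_j^{y_j}$ and $U_*^f$. Inside this set, the number of added edges minus the number of deleted edges is
\begin{equation}\label{eq:gamma}
\sum_{j,i}\Delta_{ji}x_iy_j+\sum_jy_j\big(\mathbf 1_{f=\beta_j}-a_j(0)-1\big)-33T\omega(x)=\Gamma .
\end{equation}
Write $y_*=f$. The \emph{partition of the state} has this set as its \emph{main community}. Its other communities are:
\begin{itemize}
\item for each cell, $Y_i$ if $x_i=1$, and $X_i\cup Y_i$ if $x_i=0$;
\item for each switch, $U_j^{1-y_j}\cup W_j\cup Z_j^{1-y_j}$ and the maximal cliques of $Z_j^{y_j}$.
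\end{itemize}

\subsection{Finding the best partitions of this graph}

\begin{lemma}\label{lem:graph}
For $\lambda\in I_t$, every best partition is the partition of a state that maximizes $\Phi_\lambda$ subject to $|x|=t$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_\tau$, and note that $\frac34\le\lambda\le\frac45$. Consider a best partition.

\smallskip\noindent\emph{Shape of the communities.}
No block is split, by Lemma~\ref{lem:block} with $w_v=1$ and $d=z$. Call the community of $K$ the main one. A vertex outside $K$ and the mobile blocks has degree at most $5s$ and no neighbor in $K$. It is not in the main community, since isolating it would gain at least $\lambda|K|-5s>0$.

Between two mobile blocks of different gadgets there are at most $zs<\lambda s^2$ edges, and there is no other edge between different gadgets. So every other community lies in one gadget: otherwise, splitting it along the gadgets would increase the score.

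\smallskip\noindent\emph{Decomposition of the score.}
From now on we ignore the pairs inside blocks, whose contribution is constant. Let $\theta=(1-\lambda)s^2$. Define the \emph{value} of a gadget as the score of the communities it contains, plus $\theta$ for each of its blocks in the main community. Suppose that the main community contains $k$ mobile blocks. The total score is then the sum of the values, plus the net number of edges added inside the main community, plus
\begin{equation}\label{eq:quad}
(16T+1)\theta k-\lambda s^2\binom k2-\theta k=-\frac{\lambda s^2}2\big(k-(4T+1)-\tau\big)^2+\text{const}.
\end{equation}
Here we used $16T(1-\lambda)/\lambda+\frac12=4T+1+\tau$. Once the main community is fixed, the gadgets can be optimized separately.

\smallskip\noindent\emph{Values of the gadgets.}
The best value of a cell is $\theta$, whether or not $X_i$ is in the main community. It is reached only by the communities listed above.

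Call a switch \emph{proper} if exactly one of its mobile blocks is in the main community, and drop the index $j$. The pairs involving $Z^0\cup Z^1$ contribute at most $(1-\lambda)2z(3s+z)<\theta/10$. Apart from them, a switch with both mobile blocks in the main community has value $2\theta$. A switch with neither has value at most $\max(2\theta,\,4\theta-\lambda s^2)=2\theta$. So an improper switch has value less than $2.1\,\theta$.

Now take a proper switch with $U^b$ outside the main community. It can reach $3\theta$, but only if $U^b$ and $W$ are together. A vertex of $Z^{1-b}$ in their community would contribute at most $(1-\lambda)(2s+z)-\lambda s<0$, so there is none. A vertex of $Z^b$ contributes at least $3(1-\lambda)s-z$ there and at most $z$ elsewhere, so all of $Z^b$ is there. Finally, $Z^{1-b}$ is best split into its maximal cliques. Writing $e(Z)$ for the number of edges in $Z$, the value is
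$$3\theta+3(1-\lambda)sz-\lambda\binom z2+e(Z^b)+(1-\lambda)e(Z^{1-b}).$$
With $y=1-b$, this is $\lambda py$ plus a term independent of $y$.

\smallskip\noindent\emph{The main community.}
Suppose that $\iota$ switches are improper, and let $\delta=|k-(4T+1)-t|$. Make them proper by moving one block of each into or out of the main community. Then move at most $\iota+\delta$ blocks $X_i$ so that exactly $t$ of them are in the main community, and optimize the gadgets again.

The values gain at least $0.9\,\theta\iota\ge0.18\,s^2\iota$. Since $|\tau-t|<\frac25$ and $\delta$ is an integer, the term (\ref{eq:quad}) gains at least $\frac{\lambda s^2}2(\delta^2-\frac45\delta)\ge s^2\delta/14$. Each moved block changes the net number of added edges by at most $2z^2=s^2/5000$. The total gain is at least
$$s^2\Big(0.18\,\iota+\frac\delta{14}-\frac{2\iota+\delta}{5000}\Big),$$
so $\iota=\delta=0$.

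Our partition is therefore the partition of a state with $|x|=t$. By (\ref{eq:gamma}) and the values above, the score of any such partition is $\Phi_\lambda$ plus a term independent of the state.
\qed\end{proof}

\begin{theorem}\label{th:perf}
For the performance, there are simple graphs with $L,D=\Omega(n^{4/3})$.
\end{theorem}

\begin{proof}
The graph has $\mathcal{O}(Ts)=\mathcal{O}(T^{3/2})$ vertices, so we can take $T=\Theta(n^{2/3})$. Let $\cC=U_*^0\cup W_*\cup Z_*^0$. By Lemmas~\ref{lem:model} and~\ref{lem:graph}, $\cC$ is in every best partition in the odd gaps, and in none in the even gaps. Window $I_t$ contains at least $k_t/2-1$ disjoint pairs made of an odd gap and the next even gap. Lemma~\ref{lem:farey} gives $L\ge T^2/600-T$.

Now take best partitions in two different gaps. They are distinct if the windows differ, because $|x|$ differs. They are also distinct in the same window. Indeed, a partition that is best at two values of $\lambda$ is best between them, and it would then be best in gaps of both parities.

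The two states therefore differ, and some mobile block is in the main community of only one of the partitions. In the other, its community contains a block $Y_i$ or $W_j$ and avoids $K$. These two communities cross. Hence $D$ is at least the number of gaps, which is at least $T^2/300-T$.
\qed\end{proof}

\section{Conclusion}

Inside a dendrogram, the three multi-scale quality functions of \cite{PL} obey the same bounds: $n$ scales and one life per community. Theorems~\ref{th:upper} to~\ref{th:perf} show that over all partitions they have three different growth rates, $n$, $n^{4/3}$ and $n^2$. In each case a single community can appear and disappear at a constant proportion of the changes of scale. The interval used to measure relevance is thus provided by the dendrogram, and a graph alone need not determine one. Our lower bounds also apply to the output size of any method that lists an exact optimum for every scale factor.

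These are worst-case results about exact optima; much smaller families suffice for approximation \cite{Gan}. Our graphs for the performance are dense, and the right order as a function of both $n$ and $m$ remains open. So does the base of the exponential for the weighted modularity, which lies between $2$ and $9$.

\begin{thebibliography}{99}
\bibitem{Carstensen} P.~J. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26:64--75, 1983.
\bibitem{FSS} D.~Fern\'andez-Baca, T.~Sepp\"al\"ainen, and G.~Slutzki. Bounds for parametric sequence comparison. \emph{Discrete Applied Mathematics}, 118:181--198, 2002.
\bibitem{Fortunato} S.~Fortunato. Community detection in graphs. \emph{Physics Reports}, 486:75--174, 2010.
\bibitem{Gan} J.~Gan, D.~F. Gleich, N.~Veldt, A.~Wirth, and X.~Zhang. Graph clustering in all parameter regimes. arXiv:1910.06435, 2019.
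\bibitem{Guo} J.~Guo. A more effective linear kernelization for cluster editing. \emph{Theoretical Computer Science}, 410:718--726, 2009.
\bibitem{Gusfield} D.~Gusfield. Sensitivity analysis for combinatorial optimization. Memorandum UCB/ERL M80/22, Berkeley, 1980.
\bibitem{GBN} D.~Gusfield, K.~Balasubramanian, and D.~Naor. Parametric optimization of sequence alignment. \emph{Algorithmica}, 12:312--326, 1994.
\bibitem{HY} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. In \emph{Computational Complexity Conference}, 2021.
\bibitem{Jarnik} V.~Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Mathematische Zeitschrift}, 24:500--518, 1926.
\bibitem{NG} M.~E.~J. Newman and M.~Girvan. Finding and evaluating community structure in networks. \emph{Physical Review E}, 69:026113, 2004.
\bibitem{PL} P.~Pons and M.~Latapy. Post-processing hierarchical community structures: quality improvements and multi-scale view. arXiv:cs/0608050, 2006.
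\bibitem{RB} J.~Reichardt and S.~Bornholdt. Statistical mechanics of community detection. \emph{Physical Review E}, 74:016110, 2006.
\bibitem{TKV} V.~A. Traag, G.~Krings, and P.~Van Dooren. Significant scales in community structure. \emph{Scientific Reports}, 3:2930, 2013.
\bibitem{TVN} V.~A. Traag, P.~Van Dooren, and Y.~Nesterov. Narrow scope for resolution-limit-free community detection. \emph{Physical Review E}, 84:016114, 2011.
\bibitem{VGW} N.~Veldt, D.~F. Gleich, and A.~Wirth. A correlation clustering framework for community detection. In \emph{The Web Conference}, 2018.
\bibitem{CHAMP} W.~H. Weir, S.~Emmons, R.~Gibson, D.~Taylor, and P.~J. Mucha. Post-processing partitions to identify domains of modularity optimization. \emph{Algorithms}, 10:93, 2017.
\end{thebibliography}

\end{document}
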